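# Variance-Reduced Local Computation for Packing and Covering Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a packing or covering linear program must be read to compute one coordinate of a near-optimal solution. If each packing constraint has at most $\Delta$ variables and each variable lies in at most $k$ constraints, simulating a distributed solver reads quasi-polynomially many entries. We give a variance-reduced primal-dual method that attains accuracy $1\pm\varepsilon$ with $\Delta^{O(1/\varepsilon)}$ probes for every fixed $k$ and arbitrary nonnegative coefficients. The exponent is optimal up to a constant factor. For fixed $\varepsilon$ and any $k\le\Delta$, a second method uses $\Delta^{O((1+\log k/\log\log\Delta)/\varepsilon)}$ probes. For set cover with polylogarithmic frequency, this improves the previous bound of $\Delta^{O(\log\log\Delta)}$ to a polynomial and allows arbitrary costs.

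## 1 Introduction

Many allocation problems are too large to read in full, while a user needs only a small part of the solution. A local computation algorithm (LCA) answers a query about one variable after inspecting a small part of the input. Its answers must all agree with one feasible, near-optimal solution. The usual goal is a number of probes polynomial in the degree of the instance.

A general route to LCAs is to simulate an iterative distributed algorithm [23]. Packing and covering programs have distributed solvers with polylogarithmically many rounds [18]. Each round multiplies the number of probes by the degree, so the resulting LCA is quasi-polynomial even when each variable lies in two constraints. Polynomial bounds are known for special programs, notably unweighted matching [25, 10].

This paper asks whether a polynomial bound holds for *all* column-sparse packing programs and their covering duals, and with what exponent. We show that the answer is $\Delta^{\Theta(1/\varepsilon)}$, regardless of the weights, the coefficients and the size of the program (Theorem 1).

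The idea comes from the variance-reduced conservative policy iteration of Agarwal, Bullins and Singh [1]. Their iterate moves in small steps, and their gradient estimate is a running sum of sampled corrections, each as small as the step that caused it. One weighted dataset then serves a whole class of linear tests, at a cost of a constant number of samples per iteration. We use this principle to track the loads of constraints.

| Problem | Earlier bound | This paper | Remarks |
|---|---|---|---|
| Packing and covering, fixed $k$ | $\Delta^{\mathrm{poly}(1/\varepsilon)\log\Delta}$ for 0/1 data [18, 23] | $\Delta^{O(1/\varepsilon)}$ (Theorem 1) | Arbitrary coefficients; optimal |
| Bipartite matching | $\Delta^{O(1/\varepsilon)}$, unweighted [10] | $\Delta^{O(1/\varepsilon)}$ (Corollary 1) | Arbitrary weights; optimal |
| Set cover, frequency $\mathrm{polylog}\,\Delta$ | $\Delta^{O(\log\log\Delta)}$ [20] | $\Delta^{O(1)}$ (Corollary 2) | Ratio $O(\log\Delta)$; arbitrary costs |
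| Dominating set | $\Delta^{O(\log\Delta)}$ [20] | $\Delta^{O(\log\Delta/\log\log\Delta)}$ (Corollary 2) | Ratio $O(\log\Delta)$; arbitrary costs |

*Table 1: Probes per query. The earlier bounds are the best known to us.*

**Contrasting rounds and probes.** Three points separate a fast distributed algorithm from an efficient LCA.

1. Each sampled neighbor is evaluated recursively, so the batch size is the branching factor of the recursion. Over $\Theta(\varepsilon^{-1}\log\Delta)$ iterations, the optimal exponent allows only a constant number of up-to-date samples per iteration.
2. An estimate formed from scratch with so few samples has constant variance. The variance of a sum of sampled corrections is instead proportional to the recent squared movement of the iterate. The potential argument has a negative term of exactly this form, which cancels the noise.
3. Corrections can be sampled only if variables change slowly, and weights interfere with this.

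**Example 1.** A vertex has edges of weights $1$ and $10^6$, and its dual price may need to reach order $10^6$. If each edge responds to that price relative to its own weight, a step that is moderate for the heavy edge is enormous for the light one. We therefore keep a separate price for each weight threshold. The thresholds form the class of tests served by a single dataset.

**From sparse columns to general programs.** The exponent in Theorem 1 grows with $k$. Theorem 2 combines the same sampler with a rule that shrinks overloaded variables. For fixed $\varepsilon$, it keeps the optimal exponent for all $k\le\mathrm{polylog}\,\Delta$, and it gives the last two rows of Table 1.

## 2 Related work

LCAs were formalized in [24, 3]. For unweighted matching, Yoshida, Yamamoto and Ito [25] obtained the exponent $O(1/\varepsilon^2)$, which was carried over to LCAs in [19]. Behnezhad, Roghani and Rubinstein [6] proved the lower bound $\Delta^{\Omega(1/\varepsilon)}$. Cohen and Roghani [10] recently matched it for bipartite matching. Theirs is the result closest to Theorem 1, and we claim no novelty for that case.

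For set cover with set size $\Delta$ and frequency $f$, Mitrović, Ramachandran, Rubinfeld and Singhal [20] obtain an $O(\log\Delta)$-approximation with $f^{O(\log\Delta)}$ probes, improving on [15]. Sparsified simulation of distributed algorithms was developed in [14]. Sampling rates that grow geometrically for cheaper levels of a recursion appear in [16] and in multilevel Monte Carlo [5].

The estimator of [1] descends from SARAH [22] and STORM [12]. It samples corrections through a Hessian, whereas we use bounded one-step likelihood ratios and stratified resampling [17]. Our extrapolated price update follows [9], and charging variance to movement is familiar from [8, 2].

We also borrow weight thresholds [11], polylogarithmic step factors [4], parallel greedy covering [7], prices driven by queues [21], and rounding by repeated halving [13].

## 3 Problem setting

### 3.1 Basic definitions

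Let $A$ be a nonnegative matrix with no zero row or column, and let $w>0$. Write $w(x)=\sum_j w_jx(j)$ and $|p|=\sum_i p_i$. The packing program and its covering dual are
$$\mathrm{OPT}=\max\{w(x):Ax\le\mathbf 1,\ x\ge0\}=\min\{|p|:A^\top p\ge w,\ p\ge0\}.$$
The program is *$(k,\Delta)$-sparse* if each column has at most $k$ nonzeros and each row has at most $\Delta$, where $\Delta\ge2$.

Other positive right-hand sides are handled by rescaling rows. We also rescale columns so that $\max_iA_{ij}=1$. Then every feasible $x$ satisfies $x\le\mathbf 1$, and $\mathbf 1/\Delta$ is feasible. In particular, $\sum_jw_j\le\Delta\,\mathrm{OPT}$.

If $A_{ij}>0$, the *density* of column $j$ in row $i$ is $\rho_{ij}=w_j/A_{ij}$. A *layer* is a pair $\ell=(i,\theta)$ with $0<\theta\le\max_j\rho_{ij}$. It contains the columns of row $i$ whose density is at least $\theta$. When a row is sorted by decreasing density, each of its layers is a prefix.

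For a vector $x$ on columns and a function $y$ on layers, define
$$u(x)(\ell)=\sum_{j\in\ell}A_{ij}x(j),\qquad \langle y\rangle=\sum_i\int y(i,\theta)\,d\theta,\qquad c_j(y)=\sum_{i:A_{ij}>0}\frac1{\rho_{ij}}\int_0^{\rho_{ij}}y(i,\theta)\,d\theta.$$
We call $u(x)$ the *load* and $c_j(y)$ the *relative price* of column $j$. For $x\ge0$, exchanging sums and integrals gives
$$\langle y\,u(x)\rangle=\sum_jw_jx(j)c_j(y),\qquad \langle u(x)\rangle\le k\,w(x).\tag{3.1}$$

### 3.2 Computational model

A *probe* names a row or column and an index. It returns the corresponding nonzero entry, its position, and the associated weight and right-hand side. An LCA has a random tape shared by all queries, and the tape determines its solution. A query asks for one coordinate of that solution.

We count probes per query, in the worst case over inputs, queries and tapes. Computation and access to the tape are free. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

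## 4 Main results

An LCA is *$\varepsilon$-accurate* if it defines $x$ and $p$ that are always feasible and satisfy
$$\mathbb E\,w(x)\ge(1-\varepsilon)\mathrm{OPT},\qquad \mathbb E|p|\le(1+\varepsilon)\mathrm{OPT}.$$

**Theorem 1 (Sparse columns).** For every $k$, $\Delta$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-accurate LCA for $(k,\Delta)$-sparse programs that uses $\Delta^{O(k\log(2k)/\varepsilon)}$ probes.

**Optimality.** Theorem 2 of [6] states the following. For $\varepsilon\le0.01$ and $\log^4n\le\Delta\le n^\varepsilon$, estimating the maximum matching size of an $n$-vertex bipartite graph of maximum degree $\Delta$ within $\varepsilon n$, with probability $0.51$, requires $\Delta^{\Omega(1/\varepsilon)}$ adjacency-list queries.

The bipartite matching program is $(2,\Delta)$-sparse and has an integral optimum. By Markov's inequality, an $(\varepsilon/10)$-accurate LCA has value at least $\mathrm{OPT}-\varepsilon n/2$ with probability $0.9$. Querying all edges at $O(\varepsilon^{-2})$ random vertices estimates this value. So for every fixed $k\ge2$, the exponent in Theorem 1 is optimal up to a constant factor, for small $\varepsilon$ and large $\Delta$.

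**Corollary 1 (Weighted matching).** In bipartite graphs of maximum degree $\Delta$ with arbitrary positive edge weights, there is an LCA with $\Delta^{O(1/\varepsilon)}$ probes for a matching of expected weight at least $1-\varepsilon$ times the maximum.

**Improved dependence on the column sparsity.** When $\Delta$ is large compared with $1/\varepsilon$, the dependence on $k$ can be reduced substantially.

**Theorem 2 (General programs).** There is an absolute constant $C$ such that the following holds. If $k\le\Delta$ and $\ln\Delta\ge(C/\varepsilon)^{14}$, there is an $\varepsilon$-accurate LCA for $(k,\Delta)$-sparse programs that uses
$$\Delta^{O\left(\frac1\varepsilon\left(1+\frac{\log k}{\log\log\Delta}\right)\right)}$$
probes.

Since $\Delta$ is only an upper bound, it can always be increased to meet the hypotheses. For $k\le\Delta$, the second hypothesis costs only a factor depending on $\varepsilon$.

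**Corollary 2 (Weighted set cover).** Fix $\varepsilon\in(0,1)$. Consider set systems with arbitrary positive costs, set size at most $\Delta$, and frequency at most $f\le\Delta$. There is an LCA for a cover of expected cost at most $(1+\varepsilon)(1+\ln\Delta)$ times the minimum that uses $O_\varepsilon(1)\cdot\Delta^{O((1+\log f/\log\log\Delta)/\varepsilon)}$ probes.

## 5 Algorithms

From now on $\varepsilon\le1/10$. Both methods produce a vector $\hat x\ge0$ and layer prices $y\ge0$, neither of which need be feasible. We measure their quality by
$$\mathrm{gap}(\hat x,y)=\langle y\rangle+\sum_jw_j\big(1-\varepsilon-c_j(y)\big)_++\big\langle(u(\hat x)-1-\varepsilon)_+\big\rangle-w(\hat x).$$
Let $\omega_i$ be the total weight of the columns of row $i$.

**Lemma 1.** From $(\hat x,y)$ one can construct feasible $x$ and $p$ such that $p_i\le4\omega_i$ and
$$(1-\varepsilon)|p|\le(1+\varepsilon)w(x)+\mathrm{gap}(\hat x,y).$$
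Each coordinate uses only the values of $\hat x$ and $y$ within distance two in the row-column incidence graph. If $\mathbb E\,\mathrm{gap}\le2\varepsilon\,\mathrm{OPT}$, the pair is $5\varepsilon$-accurate.

### 5.1 The sampler

The sampler carries a weighted dataset along a sequence of nonnegative vectors and thins it at every step. It therefore evaluates many entries of old vectors, which are cheap, and few entries of recent ones.

We treat vectors as measures, writing $\mu(f)=\sum_j\mu(j)f(j)$ and $\mu(I)=\mu(\mathbf 1_I)$. We set $0/0=0$.

> **Algorithm 1: Sampler.**
> *Input:* integers $\lambda\ge2$ and $B,M\ge1$, and nonnegative vectors $v_0,\dots,v_t$ on an ordered set, with $v_s\le\lambda v_{s-1}$.
>
> Set $\mu_0=v_0$. For $s=1,\dots,t$, let $N_s=B\lambda^{3(t-s)}$ and $M_s=M\lambda^{2(t-s)}$, and do the following.
> 1. Permanently mark as *saturated* every prefix $I$ with $\mu_{s-1}(I)>M_s$.
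> 2. Lay out consecutive intervals of lengths $\mu_{s-1}(j)$, starting at $0$. For each $n=0,1,\dots$, draw an independent uniform point in $[n/N_s,(n+1)/N_s)$. Let $\nu_s(j)$ be the number of points in interval $j$, divided by $N_s$.
> 3. Set $\mu_s(j)=\nu_s(j)\,v_s(j)/v_{s-1}(j)$.

The analysis uses these measures on the whole index set. The LCA computes them only on unsaturated prefixes.

**Lemma 2.** For fixed input vectors, Algorithm 1 has the following properties.

(a) The saturated prefixes, and all measures on the unsaturated prefixes, can be computed from $v_0$ by evaluating $(v_{s-1}(j),v_s(j))$ for at most $BM\lambda^{5(t-s)}$ indices $j$ at each level $s$.

(b) Every prefix $I$ satisfies $|\nu_s(I)-\mu_{s-1}(I)|\le1/N_s$.

(c) $\mathbb E\nu_s=v_{s-1}$ and $\mathbb E\mu_s=v_s$. For every $f$, $\operatorname{Var}\nu_s(f)\le\frac4{3N_s}v_{s-1}(f^2)$.

### 5.2 Variance-reduced primal-dual iteration

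Write $u_t=u(x_t)$ and $\delta_t=u_t-u_{t-1}$, with $\delta_0=0$. Each layer adjusts its price according to the extrapolated load $D_t=u_t+\delta_t$. It estimates $D_t$ as the known initial load plus sampled corrections.

> **Algorithm 2: Variance-reduced primal-dual iteration.**
> *Parameters:* $\eta,T$.
>
> Set $x_0=\mathbf 1/\Delta$ and $y_0=0$. For $t=0,\dots,T-1$:
> 1. Each row $i$ runs Algorithm 1 with fresh coins and $(\lambda,B,M)=(2,1,14)$. The input is $v_s(j)=A_{ij}x_s(j)$ for $0\le s\le t$, sorted by decreasing density.
> 2. Each layer $\ell$ of the row sets $\hat\delta_0=0$, $\hat\delta_s=\mu_s(\ell)-\nu_s(\ell)$, and
> $$\hat D_t=u_0+\sum_{s=1}^t\hat\delta_s+\hat\delta_t.$$
> 3. A saturated layer sets $y_{t+1}=2$. Every other layer sets $y_{t+1}$ to the projection of $y_t+\hat D_t-1$ onto $[0,2]$.
> 4. Each column sets $x_{t+1}(j)=x_t(j)\exp\big(\eta(1-c_j(y_{t+1}))\big)$.
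>
> Return the averages $\bar x,\bar y$ over $t=1,\dots,T$.

Relative prices always lie in $[0,2k]$. The steps are therefore small whatever the coefficients are.

### 5.3 Iteration with a brake

For large $k$, columns must sample their rows too, and we cannot afford a step size of order $1/k$. We let loads grow to $\mathrm{polylog}\,\Delta$ and hold them there with a *brake*. Slowly changing prices then supply the accuracy. Every estimate below is a median of runs of Algorithm 1, with target additive error $\tau$.

> **Algorithm 3: Iteration with a brake.**
> *Parameters:* $K,P,R,\eta,\sigma,\tau$.
>
> Set $x_0=\mathbf 1/\Delta$, and set $q_1=0$ on every layer. Let $Y(q)=\min\{1,(e^{\sigma q}-1)/k\}$. Perform $R$ rounds, each with two parts.
>
> *Brake.* Let $x$ be the current iterate, let $S_{-1}$ be the set of all layers, and reset all $H_j$ to $0$. Column $j$ is *braked* once $H_j\ge1/2$. For $n=0,\dots,P-1$:
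> 1. Each layer estimates the load of $x$ restricted to unbraked columns. Let $S_n$ consist of the layers of $S_{n-1}$ whose estimate is at least $K^3+1$.
> 2. Each unbraked column adds to $H_j$ an estimate of $e_j^n=(K^n/k)\,c_j(\mathbf 1_{S_n})$.
>
> Set $h_j=\min\{1,2H_j\}$ and $z=\sum_{n=0}^{P-1}(K^n/k)\mathbf 1_{S_n}$.
>
> *Steps.* For the next $P$ values of $t$, let $y_t=Y(q_t)$ and $z_t=z$.
>
> 3. Each column forms an estimate $\hat c_j\in[0,1]$ of $\min\{1,c_j(y_t)\}$. It is *free* if it is unbraked and $\hat c_j<1-\tau$. Set
> $$g_t(j)=(1-\hat c_j)\mathbf 1\{j\text{ free}\}-h_j,\qquad x_t(j)=x_{t-1}(j)e^{\eta g_t(j)}.$$
> 4. Let $x'_t$ be $x_t$ restricted to free columns. Each layer forms an estimate $\hat d_t$ of $d_t=u(x'_t)$ and sets $q_{t+1}=(q_t+\hat d_t-1-\tau)_+$.
>
> With $T=RP$, return the averages of $x'_t$ and of $y_t+4z_t$.

## 6 Overview of Analysis

Both proofs follow the total value $w(x_t)$. A variable whose average relative price stays below $1-\varepsilon$ grows exponentially, so controlling the final iterate gives approximate dual feasibility. The total value is nonnegative, so the average payment of the variables is at most their average value plus a small error. The price rule ensures that these payments cover both the dual objective and the cost of removing excess load.

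For Theorem 1, the potential also supplies a multiple of the squared movement of the iterates. Lemma 2 bounds the sampling variance, and the probability of saturating a lightly loaded layer, by that same movement. No union bound over iterations is needed, which is why a constant batch suffices.

For Theorem 2, steps change variables by polylogarithmic factors. This pays for polylogarithmic batches, so we need only the absolute accuracy of the sampler. The main point is that the brake acts only on heavily loaded layers, and so collects more than it adds to the dual objective.

## 7 Conclusion

Tracking a slowly moving iterate through sampled corrections determines the probe complexity of column-sparse packing and covering programs: it is $\Delta^{\Theta(1/\varepsilon)}$ for arbitrary coefficients. The same sampler gives a polynomial LCA for weighted set cover with polylogarithmic frequency. When $k$ is a power of $\Delta$, our bound improves the known exponent but remains superpolynomial, and we do not prove it optimal.

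## A Detailed statements of theorems

Theorems 1 and 2 follow from the statements below by rescaling $\varepsilon$.

**Theorem 3 (Theorem 1 detailed).** Let $\eta=1/(160k)$ and $T=\lceil\ln\Delta/(\eta\varepsilon)\rceil$. Algorithm 2, followed by Lemma 1, is a $5\varepsilon$-accurate LCA with $(k\Delta)^{O(1)}(100k)^T$ probes.

**Theorem 4 (Theorem 2 detailed).** Let $k\le\Delta$, $L=\ln\Delta$ and $K=\lfloor L^{1/14}\rfloor$, and assume $K\ge100/\varepsilon$. Set
$$P=1+\Big\lceil\frac{\ln k}{\ln K}\Big\rceil,\quad R=\Big\lceil\frac{4L}{\varepsilon\ln K}\Big\rceil,\quad \eta=\frac{\ln K}P,\quad \sigma=K^{-13},\quad \tau=L^{-3}.$$
Algorithm 3, followed by Lemma 1, is a $6\varepsilon$-accurate LCA with $\Delta^{O(P/\varepsilon)}$ probes.

## B Sparse columns: proof of Theorem 3

Each step multiplies each variable by a factor in $[e^{-1/80},e^{1/80}]$. Hence $|\delta_t|\le u_t/5$ on every layer, and
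$$|\delta_t|\le D_t/4,\qquad u_{t-1}=D_t-2\delta_t\le\tfrac32D_t.\tag{B.1}$$

Define the *movement* of a layer $\ell=(i,\theta)$ by $m_0=0$ and
$$m_t=\sum_{j\in\ell}A_{ij}\frac{(x_t(j)-x_{t-1}(j))^2}{x_{t-1}(j)}.$$
By Cauchy–Schwarz, $\delta_t^2\le u_{t-1}m_t$.

### B.1 The error is controlled by movement

Fix a layer. Let $\mathbb E_t$ condition on all coins used before iteration $t$. These coins determine $x_0,\dots,x_t$ and $y_t$. For the run of the sampler in iteration $t$, put
$$\mathcal E_t=\sum_{s=1}^t|\hat\delta_s-\delta_s|,\qquad V_t=\mathbb E_t\mathcal E_t^2.$$

**Lemma 3.** We have $\mathbb E_t\hat D_t=D_t$, $|\hat D_t-D_t|\le2\mathcal E_t$, and $\sum_{t<T}V_t\le4\sum_{t\le T}m_t$. If $D_t\le8$ and the layer is saturated, then $\mathcal E_t>1$.

*Proof.* We have $\hat\delta_s=\nu_s(f)$ for $f=\mathbf 1_\ell\,(x_s/x_{s-1}-1)$. Here $v_{s-1}(f)=\delta_s$ and $v_{s-1}(f^2)=m_s$. By Lemma 2(c), $\hat\delta_s$ is unbiased and has variance at most $\frac43 8^{-(t-s)}m_s$. The first two claims follow.

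Cauchy–Schwarz with weights $2^{t-s}$ gives
$$V_t\le2\sum_s2^{t-s}\,\mathbb E_t(\hat\delta_s-\delta_s)^2\le\frac83\sum_{s\le t}4^{-(t-s)}m_s.$$
Summing over $t$ proves the third claim.

Suppose $D_t\le8$. By (B.1), $u_{s-1}\le2^{t-s}u_{t-1}\le12\cdot2^{t-s}$. By Lemma 2(b),
$$\mu_{s-1}(\ell)=u_0+\sum_{r<s}\big[\nu_r(\ell)-\mu_{r-1}(\ell)+\hat\delta_r\big]\le u_{s-1}+1+\mathcal E_t.$$
This exceeds $M_s=14\cdot4^{t-s}$ only if $\mathcal E_t>1$. ∎

### B.2 Regret of one layer

**Lemma 4.** For every random variable $a^*\in\{0,1\}$, which may depend on the whole run,
$$\mathbb E\sum_{t=1}^T(a^*-y_t)(u_t-1)\le\mathbb E\Big[a^*+2|\delta_T|+52\sum_{t=1}^Tm_t\Big].$$

*Proof.* For $a\in\{0,1\}$, define
$$G_t(a)=(a-y_{t+1})(D_t-1)+(y_{t+1}-y_t)\delta_t+\tfrac12(a-y_{t+1})^2-\tfrac12(a-y_t)^2.$$
Since $u_{t+1}=D_t+\delta_{t+1}-\delta_t$, telescoping gives
$$\sum_{t=1}^T(a-y_t)(u_t-1)=\sum_{t=0}^{T-1}G_t(a)+(a-y_T)\delta_T+\tfrac12a^2-\tfrac12(a-y_T)^2.\tag{B.2}$$
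From (B.1) and $y\in[0,2]$,
$$G_t(a)\le4+\tfrac32D_t\ \text{ always},\qquad G_t(a)\le4-\tfrac12D_t\ \text{ if }y_{t+1}=2.\tag{B.3}$$

Let $Z_t=(\hat D_t-D_t)\mathbf 1\{D_t\le8\}$. These are martingale differences with $\mathbb E_tZ_t^2\le4V_t$. We claim that
$$G_t(a)\le(y_t-a)Z_t+\Gamma_t,\qquad \mathbb E_t\Gamma_t\le12m_t+8V_t,\tag{B.4}$$
for a random variable $\Gamma_t$ that does not depend on $a$.

*Case $D_t\le8$.* Take $\Gamma_t=\delta_t^2+8\mathcal E_t^2$, and note that $\delta_t^2\le12m_t$. If the layer is unsaturated, the projection in step 3 gives
$$(a-y_{t+1})(\hat D_t-1)\le\tfrac12(a-y_t)^2-\tfrac12(a-y_{t+1})^2-\tfrac12(y_{t+1}-y_t)^2.$$
Therefore
$$G_t(a)-(y_t-a)Z_t\le(y_{t+1}-y_t)(Z_t+\delta_t)-\tfrac12(y_{t+1}-y_t)^2\le Z_t^2+\delta_t^2\le\Gamma_t.$$
If the layer is saturated, then $\mathcal E_t>1$, and (B.3) gives
$$G_t(a)-(y_t-a)Z_t\le4+4\mathcal E_t\le\Gamma_t.$$

*Case $D_t>8$.* Take $\Gamma_t=2D_t\mathbf 1\{\hat D_t<3\}$. If $\hat D_t\ge3$, then $y_{t+1}=2$ whether or not the layer is saturated. So (B.3) gives $G_t(a)\le\Gamma_t$. By Chebyshev's inequality, $\hat D_t<3$ has conditional probability at most $16V_t/D_t^2$. Hence $\mathbb E_t\Gamma_t\le4V_t$, which proves (B.4).

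Both (B.2) and the first inequality in (B.4) hold pathwise for both values of $a$, so we may substitute $a=a^*$. The sum $\sum_ty_tZ_t$ has mean zero, and
$$\mathbb E\Big[-a^*\sum_tZ_t\Big]\le\tfrac12\mathbb Ea^*+\tfrac12\mathbb E\Big(\sum_tZ_t\Big)^2\le\tfrac12\mathbb Ea^*+2\,\mathbb E\sum_tV_t.$$
The total is at most $\mathbb E[a^*+2|\delta_T|+\sum_t(12m_t+10V_t)]$. Lemma 3 completes the proof. ∎

### B.3 The gap

For $0<r\le3/2$ we have $r\ln r\ge r-1+(r-1)^2/3$. Apply this to $r=x_t(j)/x_{t-1}(j)$, multiply by $w_jx_{t-1}(j)$, and sum over $j$. By (3.1),
$$\eta\big(w(x_t)-\langle y_tu_t\rangle\big)\ge w(x_t)-w(x_{t-1})+\frac{\langle m_t\rangle}{3k}.$$
Since $w(x_0)\le\mathrm{OPT}$ and $1/(3k\eta)>52$, summing over $t$ gives
$$\sum_t\langle y_tu_t\rangle+52\sum_t\langle m_t\rangle+\frac{w(x_T)}\eta\le T\,w(\bar x)+\frac{\mathrm{OPT}}\eta.\tag{B.5}$$

Apply Lemma 4 with $a^*=\mathbf 1\{u(\bar x)>1+\varepsilon\}$. Since $\varepsilon T\ge1$, we obtain
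$$T\,\mathbb E\big[\bar y+(u(\bar x)-1-\varepsilon)_+\big]\le\mathbb E\Big[\sum_ty_tu_t+52\sum_tm_t+2|\delta_T|\Big].$$
By (3.1), $2\langle|\delta_T|\rangle\le k\,w(x_T)\le w(x_T)/(2\eta)$. Integrating over layers and using (B.5) yields
$$\mathbb E\Big[\langle\bar y\rangle+\langle(u(\bar x)-1-\varepsilon)_+\rangle+\frac{w(x_T)}{2\eta T}-w(\bar x)\Big]\le\frac{\mathrm{OPT}}{\eta T}\le2\varepsilon\,\mathrm{OPT}.$$
Finally, $\ln r\le r/2$ gives
$$1-c_j(\bar y)=\frac{\ln(\Delta x_T(j))}{\eta T}\le\varepsilon+\frac{x_T(j)}{2\eta T}.$$
Thus $\mathbb E\,\mathrm{gap}(\bar x,\bar y)\le2\varepsilon\,\mathrm{OPT}$, and Lemma 1 gives the accuracy.

### B.4 Probes

Assign a fixed part of the tape to each row and iteration, so that repeated evaluations agree. Let $Q_t$ bound the probes needed to compute $y_0,\dots,y_t$ on all layers of one row. Reading and normalizing the row costs $Q_0=O(k\Delta)$.

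The values $x_0(j),\dots,x_s(j)$ are determined by the price histories of at most $k$ rows, and so cost at most $2kQ_s$. By Lemma 2(a),
$$Q_{t+1}\le Q_t+28k\sum_{s=1}^t32^{t-s}Q_s.$$
Induction gives $Q_t\le Q_0(100k)^t$. Lemma 1 adds a factor $(k\Delta)^{O(1)}$. ∎

## C General programs: proof of Theorem 4

Put $U=K^6$. The parameters satisfy $P,U\le L$, $T\le L^3$ and $\eta T\ge4L/\varepsilon$. In Sections C.1 and C.2 we assume that every estimate is nonnegative and has error at most $\tau$. Section C.3 removes this assumption.

### C.1 The brake

**Lemma 5.** In every round the following hold.

(a) A column that is unbraked at the start of stage $n$ has $e_j^n\le K$.

(b) Every iterate has all loads at most $U$. Hence $w(x_t)\le U\,\mathrm{OPT}$ and $x_t\le U\mathbf 1$.

(c) $h_j\le2c_j(z)+2P\tau$.

(d) Every iterate $x_t$ of the round satisfies $\sum_jw_jx_t(j)h_j\ge4\langle z\rangle-P\tau U\,\mathrm{OPT}$.

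*Proof.* (a) We have $e_j^0\le1$. The sets $S_n$ decrease, so $e_j^n\le Ke_j^{n-1}$. A column that is still unbraked has $e_j^{n-1}\le1/2+\tau\le1$.

(b) We first show that, after the brake, the unbraked columns of each row $i$ have load at most $K^3+2$ under $x$. Suppose not, and let $j$ be an unbraked column of least density in that row. Every layer $(i,\theta)$ with $\theta\le\rho_{ij}$ contains all the unbraked columns of the row, so it passes every stage. Then $e_j^{P-1}\ge K^{P-1}/k\ge1$. This brakes $j$, a contradiction.

Since $|g_t|\le1$, a round changes each variable by a factor in $[1/K,K]$. It divides each braked variable by exactly $K$. If loads are at most $K^5$ when a round starts, they are at most $U$ throughout, and at most $K^4+K(K^3+2)\le K^5$ when it ends. The initial loads are at most $1$, so (b) follows by induction.

(c) Let $E_j$ be the sum of $e_j^n$ over the stages that $j$ enters unbraked. Then $|H_j-E_j|\le P\tau$ and $E_j\le c_j(z)$. Now use $h_j\le2H_j$.

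(d) By (a), $H_j\le1/2+K+\tau$, and therefore $H_j\le2Kh_j$. Every layer of $S_n$ has unbraked load at least $K^3$ at the start of stage $n$. Apply (3.1) at each stage and sum:
$$K^3\langle z\rangle\le\sum_jw_jx(j)E_j\le2K\sum_jw_jx(j)h_j+P\tau U\,\mathrm{OPT}.$$
The claim follows from $x_t\ge x/K$ and $K\ge8$. ∎

### C.2 The gap

Let $\hat x,\bar y,\bar z$ be the averages of $x'_t,y_t,z_t$.

*Dual feasibility.* An unbraked column, free or not, has $g_t(j)\ge1-c_j(y_t)-2\tau-h_j$. A braked column has $g_t(j)=1-2h_j$. In both cases, Lemma 5(c) gives
$$g_t(j)\ge1-c_j(y_t+4z_t)-6P\tau.$$
The average of $g_t(j)$ equals $\ln(\Delta x_T(j))/(\eta T)$, which is at most $\varepsilon/2$ because $x_T(j)\le U\le\Delta$. Since $6P\tau\le\varepsilon/2$,
$$c_j(\bar y+4\bar z)\ge1-\varepsilon\quad\text{for all }j.\tag{C.1}$$

*Prices.* Fix a layer and let $\Phi(q)=\int_0^qY$, a convex function. If $y_{t+1}>0$, the update of $q_t$ was not truncated at zero. Hence in all cases
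$$\Phi(q_{t+1})-\Phi(q_t)\le y_{t+1}(q_{t+1}-q_t)\le y_{t+1}(d_t-1).$$
Because $|q_{t+1}-q_t|\le U$, the quantity $y_t+1/k$ changes by a factor of at most $e^{\sigma U}\le1+2\sigma U$ in either direction. Summing over $t$ and using $y_1=0$ gives
$$\Phi(q_{T+1})+\sum_ty_t\le\sum_ty_td_t+2\sigma U\sum_t(y_t+1/k)d_t.$$

We have $Y(q)=1$ for $q\ge\ln(k+1)/\sigma$, and
$$\ln(k+1)/\sigma\le PK^{13}\ln K\le\varepsilon T/2.$$
Also $q_{T+1}\ge T(u(\hat x)-1-2\tau)$. Together these give $\Phi(q_{T+1})\ge T(u(\hat x)-1-\varepsilon)_+$.

Free columns have $c_j(y_t)<1$. By (3.1), $\langle(y_t+1/k)d_t\rangle\le2w(x'_t)\le2U\,\mathrm{OPT}$. Integrating over layers gives
$$\langle\bar y\rangle+\langle(u(\hat x)-1-\varepsilon)_+\rangle\le\frac1T\sum_t\langle y_td_t\rangle+4\sigma U^2\,\mathrm{OPT}.\tag{C.2}$$

*Total value.* The inequality $1-1/r\le\ln r$ gives $x_t-x_{t-1}\le\eta x_tg_t$. Therefore
$$\sum_t\sum_jw_jx_t(j)g_t(j)\ge-\mathrm{OPT}/\eta.$$
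A free column has $1-\hat c_j\le1-c_j(y_t)+\tau$. With Lemma 5(d), this yields
$$\sum_jw_jx_t(j)g_t(j)\le w(x'_t)-\langle y_td_t\rangle-4\langle z_t\rangle+(P+1)\tau U\,\mathrm{OPT}.$$
Combining the last two displays with (C.1) and (C.2), we obtain
$$\mathrm{gap}(\hat x,\bar y+4\bar z)\le\Big(\frac1{\eta T}+(P+1)\tau U+\frac4K\Big)\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.\tag{C.3}$$

### C.3 Estimates and probes

*One estimate.* Run Algorithm 1 with $\lambda=K$, $M=40KU$ and $B=\lceil40KU/\tau^2\rceil$. If the input has only one vector, repeat it so that $t\ge1$. For $f$ with values in $[0,1]$, estimate $v_t(f)$ by $\mu_t(f)$, or by $\infty$ if the full index set is saturated. Lemma 2(c), applied to $fv_t/v_{t-1}$, gives
$$\operatorname{Var}\mu_t(f)\le2K\,v_t(f)/B.$$

Suppose that
$$|v_s|\le UK^{t-s}\quad\text{for all }s\le t.\tag{C.4}$$
By Markov's inequality, saturation has probability at most $\sum_s|v_{s-1}|/M_s\le1/20$. By Chebyshev's inequality, the estimate then has error at most $\tau$ with overall probability at least $9/10$.

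Algorithm 3 needs three kinds of estimates.

- **Steps 1 and 4.** Use $v_s(j)=A_{ij}x_s(j)$, with $f$ the indicator of the relevant columns of a layer. Lemma 5(b) gives (C.4). One run serves all layers of the row, of which at most $\Delta$ are distinct.

- **Step 2.** Use vectors indexed by the rows of column $j$. Their entries are the contributions of each row to $(K^{n'}/k)c_j(\mathbf 1_{S_{n'}})$, for $n'=-1,\dots,n$. The first vector has all entries equal to $1/(kK)$. Entries grow by a factor of at most $K$ per stage, and Lemma 5(a) gives (C.4).

- **Step 3.** Use $v_s(i)=1/k+\rho_{ij}^{-1}\int_0^{\rho_{ij}}y_s(i,\theta)\,d\theta$, with $y_0=0$. Subtract $|v_0|$ from the estimate of $|v_t|$ and clip to $[0,1]$. Entries change by a factor of at most $2$ in either direction, so (C.4) holds if $c_j(y_t)\le2$. If $c_j(y_t)>2$, the output is the correct value $1$ unless $\mu_t(\mathbf 1)$ errs by more than $|v_t|/3$. This has probability at most $9K/B\le1/10$.

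Each estimate is the median of $J$ independent runs, clipped to $[0,U]$. If all earlier estimates are accurate, it fails with conditional probability $e^{-\Omega(J)}$.

*Coupling.* The algorithm consists of $4T$ phases, in each of which rows or columns update from the earlier states of their neighbors. Define an *ideal run* that uses the same coins, but replaces every failed estimate by its exact value. The ideal run always satisfies Lemma 5 and (C.3), so its output is $5\varepsilon$-accurate.

By induction on phases, a real output coordinate equals the ideal one unless some estimate of the ideal run fails within distance $4T+2$ of it. There are $e^{O(TL)}$ such estimates. A choice of $J=O(TL)=L^{O(1)}$ makes the probability of disagreement at most $\zeta=\varepsilon/(4\Delta^2)$.

By Lemma 1, the real outputs are always feasible, and both runs satisfy $x\le\mathbf 1$ and $p_i\le4\omega_i$. The two expected objective values therefore change by at most $\zeta\sum_jw_j$ and $4\zeta\sum_i\omega_i$. Since $\sum_i\omega_i\le k\Delta\,\mathrm{OPT}$, both changes are at most $\varepsilon\,\mathrm{OPT}$. This proves $6\varepsilon$-accuracy.

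*Probes.* Let $Q_n$ bound the cost of computing the history of one row or column through phase $n$, with $Q_0=O(k\Delta)$. In every use of the sampler, an entry of $v_{t-r}$ is determined by a neighbor's history at least $r+1$ phases earlier. The test $f$ is evaluated only on the last-level sample. By Lemma 2(a),
$$Q_n\le Q_{n-1}+2JBM\sum_{r=0}^{n-1}K^{5r}Q_{n-1-r}.$$
This holds on every tape, and gives $Q_n\le Q_0L^{O(n)}$. Since $\ln L=O(\ln K)$, the total number of probes is
$$(k\Delta)^{O(1)}\exp\big(O(RP\ln K)\big)=\Delta^{O(P/\varepsilon)}.\qquad∎$$

## D Sampling subroutine: proof of Lemma 2

(a) A prefix containing a saturated prefix is itself saturated. So it suffices to maintain the measures on the longest prefix not yet saturated. At level $s$, that prefix occupies an initial segment of length at most $M_s$. The segment meets at most $N_sM_s$ sampling intervals, and only points that fall inside it are evaluated.

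(b) A prefix occupies an initial segment, which partially covers at most one sampling interval.

(c) Condition on $\mu_{s-1}$. Then $\nu_s(f)$ has mean $\mu_{s-1}(f)$ and is a sum of independent terms, one for each sampling interval. Their second moments sum to $\mu_{s-1}(f^2)/N_s$. Unbiasedness follows by induction.

By step 3 of the sampler,
$$\nu_s(f)-v_{s-1}(f)=\sum_{r=1}^s(\nu_r-\mu_{r-1})\Big(f\,\frac{v_{s-1}}{v_{r-1}}\Big).$$
The summands are martingale differences. Using $\mathbb E\mu_{r-1}=v_{r-1}$ and $v_{s-1}\le\lambda^{s-r}v_{r-1}$, we get
$$\operatorname{Var}\nu_s(f)\le\sum_{r\le s}\frac{\lambda^{s-r}}{N_r}\,v_{s-1}(f^2)=\frac{v_{s-1}(f^2)}{N_s}\sum_{r\le s}\lambda^{-2(s-r)}\le\frac{4\,v_{s-1}(f^2)}{3N_s}.\qquad∎$$

## E From the gap to feasible and integral solutions

### E.1 Proof of Lemma 1

Each row keeps the densest $1+\varepsilon$ units of its load under $\hat x$ and asks for the rest to be removed. The load removed from a layer is $(u(\hat x)-1-\varepsilon)_+$. Integrating this over $\theta$ gives the value that the row removes.

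Reduce each variable by the largest amount requested by any of its rows, and divide by $1+\varepsilon$. The result $x$ is feasible, and
$$(1+\varepsilon)w(x)\ge w(\hat x)-\langle(u(\hat x)-1-\varepsilon)_+\rangle.$$

For the dual, begin with $p_i^0=\int y(i,\theta)\,d\theta$, so that $(A^\top p^0)_j\ge w_jc_j(y)$. Call $((1-\varepsilon)w_j-(A^\top p^0)_j)_+$ the *deficit* of column $j$. Reset to zero every $p_i^0$ that exceeds $\omega_i$. A reset raises the total deficit by at most $\omega_i$, so the sum of prices and deficits does not increase.

Now add each deficit to the first row with $A_{ij}=1$, and divide by $1-\varepsilon$. The result $p$ is feasible, satisfies $p_i\le4\omega_i$, and has
$$(1-\varepsilon)|p|\le\langle y\rangle+\sum_jw_j(1-\varepsilon-c_j(y))_+.$$
The two displays prove the stated inequality, and both constructions have radius two.

Finally, $w(x)\le\mathrm{OPT}\le|p|$. If $\mathbb E\,\mathrm{gap}\le2\varepsilon\,\mathrm{OPT}$, then
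$$\mathbb E\,w(x)\ge\frac{1-3\varepsilon}{1+\varepsilon}\,\mathrm{OPT},\qquad \mathbb E|p|\le\frac{1+3\varepsilon}{1-\varepsilon}\,\mathrm{OPT},$$
which gives $5\varepsilon$-accuracy. ∎

### E.2 Proof of Corollary 1

Theorem 1 with $k=2$ gives a fractional matching $x$. We round it so that each edge $e$ is selected with probability at least $(1-6\varepsilon)x(e)$.

Let $N=2^a$ be the least power of two that is at least $\varepsilon^{-3}$. Independently replace each edge by a Poisson number of copies with mean $(1-\varepsilon)Nx(e)$. Delete all copies at vertices of degree greater than $N$.

Seen from one copy, the number of other copies at an endpoint is Poisson with mean at most $(1-\varepsilon)N$. By Chebyshev's inequality, it reaches $N$ with probability at most $1/(\varepsilon^2N)\le\varepsilon$. So at least $(1-3\varepsilon)Nx(e)$ copies of $e$ survive in expectation.

Put $\beta=\varepsilon/a$ and $\Lambda=\lceil\beta^{-2}\rceil$. Perform the following halving step $a$ times.

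1. Pair the copies at each vertex in a fixed order, leaving at most one unpaired. The pairs link the copies into trails. Closed trails have even length because the graph is bipartite.
2. Delete each copy independently with probability $\beta$. Discard the remaining pieces of length greater than $2\Lambda+1$.
3. In each piece, keep one of its two alternating classes, chosen by a fair coin.

At most one member of each pair is kept. The degree bound therefore halves at each step, and the final graph is a matching.

An undeleted copy lies in a long piece with probability at most $2(1-\beta)^\Lambda\le2\beta$. So each copy survives a step with probability at least $(1-3\beta)/2$, which gives the claimed marginals.

Computing the copies at a vertex after a step takes $O(N\Lambda)$ such computations for the preceding step. The rounding thus multiplies the probes by
$$\Delta\,(N\Lambda)^{O(a)}=\Delta\cdot2^{O(\log^2(1/\varepsilon))}\le\Delta^{O(1/\varepsilon)}.$$
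Rescaling $\varepsilon$ completes the proof. ∎

### E.3 Proof of Corollary 2

Take sets as rows and elements as columns. Theorem 2 gives a fractional cover $p$, which we write in its original scaling. Select each set $S$ independently with probability $\min\{1,p_S\ln\Delta\}$. Then let each uncovered element select its cheapest set.

An element is uncovered with probability at most $1/\Delta$. Its cheapest set costs at most $\sum_{S\ni e}p_S\,\mathrm{cost}(S)$. Since each set has at most $\Delta$ elements, the expected total cost given $p$ is at most $(1+\ln\Delta)\sum_Sp_S\,\mathrm{cost}(S)$.

Deciding whether one set is selected needs $O(f\Delta)$ coordinates of $p$, which preserves the probe bound. ∎
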